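# Covariance-Dependent Minimax Rates in Varying-Coefficient Additive Models for Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the varying-coefficient additive model with subject-level covariates, an additive component of smoothness $r$ has so far been estimated at the squared $L^2$ rate $n^{-2r/(2r+1)}$, however densely the $n$ curves are sampled. We show that this rate can be beaten, and by how much. Suppose that each curve is measured at $N$ independent random times. Let $I=\langle\beta,(\Gamma+N^{-1})^{-1}\beta\rangle$, where $\beta$ is the coefficient function of the component and $\Gamma$ is the covariance operator of the random process. Without knowing $\Gamma$, $\beta$ or $r$, our estimator attains the rate $n^{-1}+(nI)^{-2r/(2r+1)}$ whenever $N=O(n^a)$, where $a$ is a smoothness index of $\Gamma$. We assume design densities bounded away from zero and infinity, a component whose norm is bounded away from zero, a fourth-moment condition, and enough smoothness of the unknown functions relative to $a$. For each Gaussian process the rate is optimal, even when $\Gamma$ and $\beta$ are known. For $a\ge1$ we also find the minimax rate for larger $N$, and show that the range $N=O(n^a)$ cannot be extended.

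**Key Words:** additive structure, functional data, minimax rate, reproducing kernel Hilbert space, varying-coefficient models.

## 1 INTRODUCTION

The varying-coefficient additive model of Zhang & Wang (2015) relates a random curve $W$ on $[0,1]$ to covariates $\mathbf Z\in[0,1]^d$ through

$$W(t)=\beta_0(t)+\sum_{l=1}^d\beta_l(t)\phi_l(Z_l)+U(t),\tag{1}$$

where $U$ is a centred process independent of $\mathbf Z$. The functions are identified by $E\phi_l(Z_l)=0$ and $\int\beta_l=1$ for $l\ge1$.

Zhang & Wang integrate each curve over time and fit an additive model to the integrals. For $n$ subjects with $N_i\to\infty$ measurements each, their Theorem 1 gives

$$\|\hat\phi_k-\phi_k\|^2=O_p\Big\{\frac{K_A}{n}+\Big(\frac1n\sum_{i=1}^nN_i^{-2}\Big)^2+\rho_A^2\Big\},\tag{2}$$

where $K_A$ is the number of knots and $\rho_A$ is the spline approximation error. With two derivatives and $N_i\ge n^{1/4}$ this is $n^{-4/5}$, the optimal rate for a scalar response (Stone (1985)).

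A curve can be much more informative than a scalar. The integral $\int W$ contains the error $\int U$, which further measurements do not reduce. A weighted integral $\int gW$ with $\int g\beta_k=1$ carries the same signal $\phi_k(Z_k)$, and its error $\int gU$ may be far smaller. The relevant quantity is

$$I_k(\lambda)=\langle\beta_k,(\Gamma+\lambda)^{-1}\beta_k\rangle,\tag{3}$$

where $\Gamma$ is the covariance operator of $U$. Let $N$ be the number of measurements per subject and $r_k$ the smoothness of $\phi_k$. We prove that (2) can be replaced by

$$n^{-1}+\{nI_k(1/N)\}^{-2r_k/(2r_k+1)}\tag{4}$$

when $N=O(n^a)$, where $a$ measures the smoothness of $\Gamma$. The conditions are listed in Appendix A. Beyond bounded design densities, they require a nonvanishing $\phi_k$, a fourth-moment bound on $U$, and smoothness greater than $(a+1)/2$ for the $\phi_l$ and at least $\max(1,a/2)$ for $\beta_k$.

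The rate (4) is never slower than Stone's rate, and it can be $n^{-1}$. We show that it is optimal for each Gaussian $U$. For $a\ge1$ we also determine the minimax rate when $N$ exceeds $n^a$.

Model (1) has been extended to locally stationary series (Hu et al. (2019)), and to sparse sampling and time-varying covariates (Zhang et al. (2020), Hu et al. (2021)). Hu et al. (2020) obtain root-$n$ limits for the additive components under very dense sampling of time-varying covariates. There each subject supplies many covariate values, whereas in (1) it supplies one. For longitudinal data, the within-subject covariance has mostly been used to reduce asymptotic variances (Wang (2003), Cheng et al. (2014), Cheng et al. (2016)). Comte & Neubert (2026) study how repetitions affect regression rates under a common noise. We know of no earlier rate faster than Stone's for $\phi_k$ in model (1).

The closest idea comes from classification. Two Gaussian populations can be separated almost perfectly when the difference of their means lies outside the reproducing kernel Hilbert space of the noise (Delaigle & Hall (2012), Berrendero et al. (2018)). Kraus & Stefanucci (2019) study the associated regularized linear filters. In our problem the direction $\beta_k$ has no labelled samples, since it multiplies an unknown function and is mixed with the other components. It must be learned together with $\Gamma$ from discrete noisy data.

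Section 2 defines the estimator, Section 3 states the bounds, and Section 4 evaluates them in two examples. Section 5 discusses their scope. Assumptions and proofs are in the appendices.

## 2 METHODOLOGY

We observe independent subjects $i=1,\dots,n$, each with covariates $\mathbf Z_i$ and measurements

$$Y_{ij}=W_i(T_{ij})+e_{ij},\qquad j=1,\dots,N.$$

The times $T_{ij}$ have an unknown density $f$, and $N\ge1$ may depend on $n$ in any way. The target is $\phi_k$ for a fixed $k$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and put $g^\circ=g-\int g$. Let $S_K$ be the space of piecewise polynomials of degree less than $q$ on $K$ equal intervals, and let $\Pi_K$ be the orthogonal projection onto it.

### 2.1 Estimation

Divide the subjects into five groups $\mathcal D_1,\dots,\mathcal D_5$ of size $m=\lfloor n/5\rfloor$, ignoring any remainder. Let $J$ be the largest power of two not exceeding $n/(\log n)^2$, and put

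$$\mathcal A=\Big\{g(\mathbf z)=g_0+\sum_{l=1}^dg_l(z_l):\ g_0\in\mathbb R,\ g_l\in S_J,\ \textstyle\int g_l=0\Big\}.$$

For a bounded function $w$, called a filter, define the scalar responses

$$X_i(w)=\frac1N\sum_{j=1}^Nw(T_{ij})Y_{ij}.$$

Fit these by least squares over $\mathcal A$ using the subjects in $\mathcal D_b$. Denote the $k$th fitted component by $F_b(w)\in S_J$. It is linear in $w$.

**Step I**

The first step computes a pilot estimate. Divide $[0,1]$ into $M=\lceil m^{1/2}\rceil$ equal bins. Let $\hat p_u$ be the proportion of the times $T_{i1}$, $i\in\mathcal D_1$, that fall in bin $u$. Set $w_0=(M\hat p_u)^{-1}$ on bin $u$, and put

$$\tilde\phi=F_2(w_0).$$

**Step II**

The second step learns a filter. Choose an integer $K$ and put $\lambda=N^{-1}+K^{-a}$. For $w\in S_K$ define

$$\hat Q(w)=\min_{g\in\mathcal A}\frac1m\sum_{i\in\mathcal D_1}\{X_i(w)-g(\mathbf Z_i)\}^2+\lambda\|w\|^2,\qquad \hat B(w)=\langle\tilde\phi,F_3(w)\rangle .$$

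The positive definite quadratic form $\hat Q$ measures the noise that $w$ lets through. The linear form $\hat B$ measures the signal. Let

$$\hat w=\operatorname*{argmax}_{w\in S_K}\{2\hat B(w)-\hat Q(w)\}.\tag{5}$$

**Step III**

The last step smooths, rescales and centres. Choose $\hat\nu\in\{1,2,4,\dots,J\}$ to minimize $\|\Pi_\nu F_4(\hat w)-F_5(\hat w)\|$ over $\nu$. Put

$$\hat g=\Pi_{\hat\nu}F_4(\hat w),\qquad \hat c=\frac{\langle\tilde\phi,F_4(w_0)\rangle}{\langle\tilde\phi,F_4(\hat w)\rangle},\qquad \hat\phi_k=\hat c\,\Big\{\hat g-\frac1m\sum_{i\in\mathcal D_4}\hat g(Z_{ik})\Big\}.\tag{6}$$

If any of these quantities is undefined, set $\hat\phi_k=0$.

### 2.2 Remarks

The filter $w_0$ plays the part of the integration step of Zhang & Wang (2015). Here it only supplies a pilot and a scale. The scale is a single number, so it can be estimated at the root-$n$ rate despite the error $\int U$.

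Formula (5) is a ridge version of the minimum variance filter of Capon (1969). Smoothing an undersmoothed additive fit follows Horowitz et al. (2006) and Wahl (2014). Lemma 3 uses the small-ball method of Koltchinskii & Mendelson (2015), which allows $K$ to be proportional to $n$.

The procedure consists of linear least squares problems and a search over $O(\log n)$ values. Its inputs are $q$, $a$ and $K$.

## 3 ASYMPTOTIC PROPERTIES

Let $\mathcal P$ be the class of models that satisfy Assumptions 1–5 of Appendix A, with the constants fixed there. A bound $V_n=O_p(v_n)$ is called uniform if

$$\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup\ \mathrm{pr}(|V_n|>xv_n)=0,$$

where the supremum is over $N$ and the models in question. The rate $v_n$ may depend on the model.

By the Cauchy–Schwarz inequality,

$$1/I_k(\lambda)=\min\{\operatorname{var}\langle g,U\rangle+\lambda\|g\|^2:\ \langle g,\beta_k\rangle=1\}.\tag{7}$$

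Taking $g=1$ in (7), and using (3), we obtain, with $L$ the constant of Appendix A,

$$(L+\lambda)^{-1}\le I_k(\lambda)\le L^2/\lambda,\qquad I_k(x\lambda)\ge I_k(\lambda)/x\quad(x\ge1).\tag{8}$$

### 3.1 Upper bound

**THEOREM 1.** *There is a constant $c_1\in(0,1]$, depending only on the constants in Appendix A, with the following property. Suppose that $K\to\infty$ and $K\le c_1n$, and put*

$$\delta_n=\{nI_k(N^{-1}+K^{-a})\}^{-2r_k/(2r_k+1)}.$$

*Then, uniformly over $\mathcal P$ and $N\ge1$,*

$$\|\hat\phi_k-\phi_k\|^2=O_p(n^{-1}+\delta_n),\qquad \min_{x,y\in\mathbb R}\|x+y\hat\phi_k-\phi_k\|^2=O_p(\delta_n).$$

*If Assumption 5 is dropped, both bounds hold with $\delta_n=n^{-2r_k/(2r_k+1)}$.*

*Remark 1.* Take $K=\lfloor c_1n\rfloor$. If $N=O(n^a)$, then (8) shows that the first bound is (4). If $N=o(n^a)$, the same holds for any $K=o(n)$ with $K\to\infty$ and $K^a\ge N$, so $c_1$ need not be known.

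*Remark 2.* The bound has no quadrature term, and Stone's rate is reached even for $N=1$. The second bound shows that the term $n^{-1}$ concerns only the location and scale of $\phi_k$. Its shape can be estimated faster than root-$n$.

### 3.2 Lower bounds

The first lower bound holds separately for each covariance and each coefficient function.

**THEOREM 2.** *Fix a Gaussian process $U$, a density $f$ and functions $\beta_1,\dots,\beta_d$ that are allowed in $\mathcal P$, and let the errors $e_{ij}$ be standard normal. Let $\mathcal P_0\subset\mathcal P$ consist of the models with these ingredients. There are $c>0$ and $n_0$, depending only on the constants in Appendix A, such that for all $n\ge n_0$ and $N\ge1$,*

$$\inf_{\check\phi}\sup_{\mathcal P_0}\ \mathrm{pr}\Big(\|\check\phi-\phi_k\|^2\ge c\big[n^{-1}+\{nI_k(1/N)\}^{-2r_k/(2r_k+1)}\big]\Big)\ge\frac14 .$$

*The infimum is over all estimators, including those that use the fixed ingredients.*

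*Remark 3.* As $\lambda\downarrow0$, $I_k(\lambda)$ stays bounded if and only if $\beta_k$ lies in the range of $\Gamma^{1/2}$, the reproducing kernel Hilbert space of $U$. For a fixed Gaussian model with $N\to\infty$, Stone's rate can therefore be improved exactly when $\beta_k$ lies outside this space.

When $N=O(n^a)$, Theorems 1 and 2 match, so ignorance of $\Gamma$ and $\beta_k$ does not affect the rate. The next theorem covers denser sampling as well.

**THEOREM 3.** *Suppose that $a\ge1$. For $1\le I\le N/2$, let $\mathcal P(I)$ consist of the models in $\mathcal P$ with $I_k(1/N)\ge I$, and put*

$$I^*=\max\{1,\ I\min(1,n^a/N)\},\qquad v_n=n^{-1}+(nI^*)^{-2r_k/(2r_k+1)}.$$

*With $K=\lfloor c_1n\rfloor$, we have $\|\hat\phi_k-\phi_k\|^2=O_p(v_n)$ uniformly over $\mathcal P(I)$, $I$ and $N$. Conversely, there are $c>0$ and $n_0$, not depending on $I$ or $N$, such that for $n\ge n_0$,*

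$$\inf_{\check\phi}\sup_{\mathcal P(I)}\ \mathrm{pr}(\|\check\phi-\phi_k\|^2\ge cv_n)\ge\frac14 .$$

*Remark 4.* Suppose that $N/n^a\to\infty$ and take $I=N/n^a$. Then (4) is $o(n^{-2r_k/(2r_k+1)})$ throughout $\mathcal P(I)$, but $I^*=1$. Hence no estimator attains (4) uniformly, and the range $N=O(n^a)$ in Remark 1 is sharp.

## 4 EXAMPLES

Take all smoothness indices of the $\phi_l$ and of $\beta_k$ equal to two, and take $a=2$. The bound (2) is then at best $n^{-4/5}$. In both examples $U$ is Gaussian, $\beta_k$ is fixed and $L$ is large enough. The rates follow from Theorem 1 with $K=\lfloor c_1n\rfloor$, and they are optimal by Theorem 2.

*Finitely many random effects.* Let $U$ be a linear combination of finitely many twice continuously differentiable functions, with Gaussian coefficients. Assumption 5 holds by piecewise linear approximation. If $\beta_k$ is outside the span of these functions, then $I_k(\lambda)\asymp\lambda^{-1}$. The rate is

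$$n^{-1}+(nN)^{-4/5}.$$

Thus $\phi_k$ is root-$n$ estimable once $N\ge n^{1/4}$, the same sampling frequency at which (2) gives $n^{-4/5}$. The process and coefficient functions in the simulation of Zhang & Wang (2015) are of this type.

*Brownian motion.* Let $U$ be standard Brownian motion. If $g\perp S_K$, then $G(t)=\int_t^1g$ vanishes at the knots. Hence $\operatorname{var}\langle g,U\rangle=\|G\|^2\le K^{-2}\|g\|^2$, which is Assumption 5.

The eigenfunctions of $\Gamma$ are $2^{1/2}\sin(\omega_ut)$, with eigenvalues $\omega_u^{-2}$, where $\omega_u=(u-1/2)\pi$. Integration by parts shows that the coefficients of $\beta_k$ are $2^{1/2}\beta_k(0)/\omega_u+O(\omega_u^{-2})$. If $\beta_k(0)\ne0$, then $I_k(\lambda)\asymp\lambda^{-1/2}$ and the rate is

$$n^{-1}+(nN^{1/2})^{-4/5},$$

which is parametric once $N\ge n^{1/2}$. If $\beta_k(0)=0$, then $I_k$ is bounded and the rate is $n^{-4/5}$ for every $N$.

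## 5 DISCUSSIONS

Each subject supplies only one value of $Z_k$, but its curve may measure $\phi_k(Z_k)$ with vanishing error. The results above quantify this effect and show how far it survives when the covariance must be learned.

They extend to unequal sample sizes $N\le N_i\le CN$. For the upper bound one discards measurements, and for the lower bounds one adds them and uses (8).

Compared with (2), Theorem 1 needs neither dense sampling nor smoothness of $\beta_l$ for $l\ne k$. It does need a nonvanishing $\phi_k$, a fourth-moment condition, and additive components of smoothness above $1/2$. We have not treated common time grids, strongly unbalanced designs or the estimation of the coefficient functions. The five-fold split is a device for the proof, and we make no claim about finite-sample performance.

## APPENDIX A: Assumptions

Fix $d$, constants $L\ge4$, $s\ge1$, $a>0$ and $r_1,\dots,r_d$, and an integer $q\ge\max(s,r_1,\dots,r_d)$. With $r_0=\min_{l\ge1}r_l$, we require

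$$a\le2s,\qquad a<2r_0-1.\tag{9}$$

Let $H(r)$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil r\rceil-1$ are bounded by $L$, and whose last such derivative is Hölder with exponent $r-\lceil r\rceil+1$ and constant $L$.

*Assumption 1.* The variables $T_{ij}$, $\mathbf Z_i$, $U_i$ and $e_{ij}$ are mutually independent, and each of the four families is identically distributed. The densities $f$ of $T_{ij}$ on $[0,1]$ and $p$ of $\mathbf Z_i$ on $[0,1]^d$ take values in $[1/L,L]$.

*Assumption 2.* We have $\phi_l\in H(r_l)$ for $l=1,\dots,d$, $\beta_k\in H(s)$, and $\sup_t|\beta_l(t)|\le L$ for $l=0,\dots,d$. The identifiability constraints of (1) hold.

*Assumption 3.* $\|\phi_k^\circ\|\ge1/L$.

*Assumption 4.* The errors have mean zero and variance at most $L$. The process $U$ is jointly measurable and centred, $\sup_t\operatorname{var}U(t)\le L$, and $E\langle g,U\rangle^4\le L(E\langle g,U\rangle^2)^2$ for all $g\in L^2[0,1]$.

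*Assumption 5.* For every $K\ge1$ and every $g\perp S_K$, $\operatorname{var}\langle g,U\rangle\le LK^{-a}\|g\|^2$.

Zhang & Wang (2015) use the density bounds of Assumption 1, and their analysis of the coefficient functions uses a condition similar to Assumption 3. The fourth-moment bound holds for every Gaussian process and is familiar from functional linear regression (Cai & Yuan (2012)). Assumption 5 holds, for example, if $a\le2$ and $E\{U(t)-U(t')\}^2\le L|t-t'|^a$. It remains true when $a$ is decreased, so (9) only limits how much smoothness of $\Gamma$ is exploited.

## APPENDIX B: Proofs

Below, $c$ and $C$ are positive constants depending only on those in Appendix A, and $n$ is large. All probability statements are uniform. We repeatedly turn conditional second-moment bounds into $O_p$ bounds by Markov's inequality.

By Taylor's theorem, a function in $H(r)$ with $r\le q$ is within $L\nu^{-r}$ of $S_\nu$ in the supremum norm. Since $n^{-a}\le\lambda\le2$, condition (9) gives

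$$J^{-2r_0}\le C\lambda/n.\tag{10}$$

### Filtered responses

For a nonrandom filter $w$, put

$$\mu_l(w)=\langle wf,\beta_l\rangle,\quad \xi_i(w)=\langle wf,U_i\rangle,\quad \tau(w)^2=\operatorname{var}\xi_i(w),\quad Q(w)=\tau(w)^2+\lambda\|w\|^2.$$

These expressions are evaluated at random filters by substitution. We have $|\mu_l(w)|\le C\|w\|$, $Q(w)\le C\|w\|^2$, and

$$X_i(w)=\mu_0(w)+\sum_{l=1}^d\mu_l(w)\phi_l(Z_{il})+\xi_i(w)+\zeta_i(w).$$

Given $(\mathbf Z_i,U_i)$, the term $\zeta_i(w)$ is the centred average of the $N$ independent variables $w(T_{ij})Y_{ij}$. Also $E(Y_{ij}^2\mid\mathbf Z_i,T_{ij})\le C$. Therefore $\varepsilon_i(w)=\xi_i(w)+\zeta_i(w)$ has conditional mean zero given $\mathbf Z_i$, and

$$E\{\zeta_i(w)^2\mid\mathbf Z_i\}\le C\|w\|^2/N,\qquad E\{\varepsilon_i(w)^2\mid\mathbf Z_i\}\le CQ(w).\tag{11}$$

Let $\phi_l^*\in S_J$ be within $LJ^{-r_l}$ of $\phi_l$ in the supremum norm. Put $g_w(\mathbf z)=\mu_0(w)+\sum_l\mu_l(w)\phi_l^*(z_l)$, which belongs to $\mathcal A$. By (10),

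$$X_i(w)=g_w(\mathbf Z_i)+\rho_i(w)+\varepsilon_i(w),\qquad \rho_i(w)^2\le C\|w\|^2J^{-2r_0}\le CQ(w)/n,\tag{12}$$

where $\rho_i(w)$ is a function of $\mathbf Z_i$.

### Additive fits

Write $R_b(w)=F_b(w)-\mu_k(w)\phi_k^\circ$, and let $E_Z$ denote expectation given all the covariates.

**LEMMA 1.** *There is an event $\mathcal E$, determined by the covariates and with probability tending to one, on which the following hold for every group $b$. For all $g\in\mathcal A$,*

$$\tfrac12Eg(\mathbf Z)^2\le\frac1m\sum_{i\in\mathcal D_b}g(\mathbf Z_i)^2\le2Eg(\mathbf Z)^2.\tag{13}$$

*For all filters $w$, all $h\in L^2[0,1]$ and all $\nu\le J$,*

$$E_Z\langle h,R_b(w)\rangle^2\le CQ(w)\|h\|^2/n,\tag{14}$$

$$E_Z\|\Pi_\nu F_b(w)-\mu_k(w)\phi_k^\circ\|^2\le C\{\mu_k(w)^2\nu^{-2r_k}+Q(w)\nu/n\}.\tag{15}$$

The groups are independent. Hence (14) and (15) also hold conditionally when $w$ and $h$ depend on data outside $\mathcal D_b$.

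*Proof.* For $g\in\mathcal A$, orthogonality under Lebesgue measure gives

$$Eg(\mathbf Z)^2\ge L^{-1}\Big(g_0^2+\sum_{l\ge1}\|g_l\|^2\Big).\tag{16}$$

Since $\sup|g_l|^2\le CJ\|g_l\|^2$, it follows that $\sup|g|^2\le CJ\,Eg(\mathbf Z)^2$.

We use the matrix Chernoff inequality (Tropp (2012), Theorem 1.1). If $v_1,\dots,v_m\in\mathbb R^D$ are independent, $Ev_iv_i^\top$ is the identity and $|v_i|^2\le B$, then the eigenvalues of $m^{-1}\sum v_iv_i^\top$ lie in $[1/2,2]$ with probability at least $1-2De^{-m/(8B)}$. Apply this to an $L^2(p)$-orthonormal basis of $\mathcal A$, for which $D,B\le CJ$. As $m/J\ge c(\log n)^2$, the event $\mathcal E$ on which (13) holds for all five groups has probability tending to one.

Let $A_b:\mathbb R^m\to L^2[0,1]$ map a response vector to the $k$th fitted component. Least squares does not increase the empirical norm. On $\mathcal E$, (13) and (16) therefore give $\|A_b\|_{\rm op}^2\le2L/m$. The fit reproduces $g_w$, so (12) gives

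$$R_b(w)=\mu_k(w)(\phi_k^*-\phi_k)^\circ+A_b\rho(w)+A_b\varepsilon(w).$$

The first two terms have squared norm at most $CQ(w)/n$. For the third, $\langle h,A_b\varepsilon(w)\rangle=(A_b^*h)^\top\varepsilon(w)$. By (11), its conditional second moment is at most $CQ(w)|A_b^*h|^2\le CQ(w)\|h\|^2/n$. This proves (14).

Summing (14) over an orthonormal basis of $S_\nu$, and adding the approximation error of $\phi_k^\circ$, gives (15). □

### The pilot estimate

**LEMMA 2.** *We have $\mu_k(w_0)=1+O_p(n^{-1/2})$. With probability tending to one,*

$$\sup|w_0|\le2L,\qquad\|\tilde\phi\|\le2L,\qquad \kappa:=\langle\tilde\phi,\phi_k^\circ\rangle\in[1/(2L^2),\,2L^2].$$

*Proof.* Let $p_u\ge1/(LM)$ be the probability of bin $u$. By Chernoff's inequality, $\hat p_u\ge p_u/2$ for all $u$ with probability at least $1-Me^{-cm/M}$. On this event $\sup|w_0|\le2L$.

Let $\bar\beta_u$ be the $f$-weighted mean of $\beta_k$ on bin $u$. Then

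$$\mu_k(w_0)=\frac1M\sum_u\bar\beta_u\frac{p_u}{\hat p_u}=\frac1M\sum_u\bar\beta_u\Big\{1-\frac{\hat p_u-p_u}{p_u}+\frac{(\hat p_u-p_u)^2}{p_u\hat p_u}\Big\}.$$

The first of the three sums is $1+O(1/M)$, because $\beta_k$ is Lipschitz and integrates to one. The second is a centred average of $m$ independent variables bounded by $L^2$, so it is $O_p(m^{-1/2})$. On the event above, the third is at most $2LM^{-1}\sum_u(\hat p_u-p_u)^2/p_u^2$ in absolute value, and this bound has mean at most $CM/m$. The first claim follows.

Now (15) with $\nu=J$ gives $\|\tilde\phi-\phi_k^\circ\|=o_p(1)$. The remaining claims follow from $1/L\le\|\phi_k^\circ\|\le L$. □

### The learned filter

**LEMMA 3.** *For each nonrandom $w\in S_K$, $E\hat Q(w)\le CQ(w)$. If $K\le c_1n$ with $c_1$ small enough, then with probability tending to one,*

$$Q(w)\le C\hat Q(w)\quad\text{for all }w\in S_K.\tag{17}$$

*Proof.* The first claim follows by taking $g=g_w$ and using (11) and (12).

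For the second, abbreviate $\xi=\xi_i(w)$ and $\tau=\tau(w)$. For real $x$, we have $E(\xi+x)^2=\tau^2+x^2$ and $E(\xi+x)^4\le8L(\tau^2+x^2)^2$. The Paley–Zygmund inequality gives

$$\mathrm{pr}(|\xi+x|\ge\tau/\sqrt2)\ge\pi_0:=1/(32L).$$

By (11) and $\lambda\ge1/N$, there is a constant $C_1$ such that $\mathrm{pr}\{|\zeta_i(w)|\ge\tau/5\}\le\pi_0/2$ whenever $\tau^2>C_1\lambda\|w\|^2$. The variable $\xi$ is independent of $\mathbf Z_i$, and $1/\sqrt2-1/5>1/2$. Hence, for all such $w$ and all $g\in\mathcal A$,

$$\mathrm{pr}\{|X_i(w)-g(\mathbf Z_i)|\ge\tau(w)/2\}\ge\pi_0/2.\tag{18}$$

As $(w,g)$ varies, $X_i(w)-g(\mathbf Z_i)$ ranges over linear functions of a single random vector of dimension $D\le qK+dqJ+1$. The events in (18) correspond to unions of two half-spaces, which form a class of Vapnik–Chervonenkis dimension at most $CD$.

For such a class, the largest difference between empirical and true probabilities has mean at most $C(D/m)^{1/2}$ (Vershynin (2018), Theorem 8.3.23). This is at most $\pi_0/8$ if $c_1$ is small and $n$ is large. By the bounded differences inequality, the largest difference is at most $\pi_0/4$ with probability at least $1-e^{-cm}$.

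On that event, $\hat Q(w)\ge\pi_0\tau(w)^2/16+\lambda\|w\|^2$ whenever $\tau(w)^2>C_1\lambda\|w\|^2$. For all other $w$, we have $Q(w)\le(1+C_1)\lambda\|w\|^2\le(1+C_1)\hat Q(w)$. □

In the rest of the proof of Theorem 1, let $I=I_k(\lambda)$ if Assumption 5 is imposed, and $I=1$ otherwise. In both cases $c\le I\le Cn^a$, by (8).

**LEMMA 4.** *There is a nonrandom $w^*\in S_K$ with $\mu_k(w^*)\ge1/2$ and $Q(w^*)\le C/I$.*

*Proof.* Take $g\in L^2[0,1]$ with $\langle g,\beta_k\rangle=1$. Let $w$ be the projection of $g/f$ onto $S_K$ in $L^2(f\,dt)$, and put $h=g-wf$. Then $h\perp S_K$ in $L^2[0,1]$, and $\|w\|+\|h\|\le C\|g\|$. Consequently

$$|\mu_k(w)-1|=|\langle h,\beta_k\rangle|\le C\|g\|K^{-s}.\tag{19}$$

The choice $g=1$ gives $\mu_k(w)\ge1/2$ for large $K$, and $Q(w)\le C$. This proves the lemma when $I$ is below any given constant.

For larger $I$, Assumption 5 is in force, and we let $g$ be the minimizer in (7). Then $\|g\|^2\le1/(\lambda I)$. Since $\lambda\ge K^{-a}\ge K^{-2s}$, the right side of (19) is at most $CI^{-1/2}$. This is at most $1/2$ once $I$ exceeds a constant. Moreover,

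$$\tau(w)^2\le2\operatorname{var}\langle g,U\rangle+2\operatorname{var}\langle h,U\rangle\le2\operatorname{var}\langle g,U\rangle+CK^{-a}\|g\|^2.$$

Hence $Q(w)\le C/I$. □

**LEMMA 5.** *With probability tending to one, $\mu_k(\hat w)>0$. Moreover, $Q(\hat w)/\mu_k(\hat w)^2=O_p(1/I)$.*

*Proof.* Condition on $\mathcal D_1$, $\mathcal D_2$ and all the covariates. Work on $\mathcal E$, on the event in Lemma 2 and on the event (17).

Give $S_K$ the inner product associated with $\hat Q$, with norm $|\cdot|$ and products written as $x\cdot y$. Let $\mu$ and $\eta$ be the vectors that represent the linear forms $\mu_k(w)$ and $\langle\tilde\phi,R_3(w)\rangle$. Since $\hat B(w)=\kappa\mu_k(w)+\langle\tilde\phi,R_3(w)\rangle$, formula (5) says that

$$\hat w=\kappa\mu+\eta.$$

By (14) and (17), the conditional second moment of $\eta\cdot w$ is at most $C|w|^2/n$ for each $w\in S_K$. Apply this to an orthonormal basis, and then to $w=\mu$. We obtain

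$$|\eta|^2=O_p(K/n)=O_p(1),\qquad \eta\cdot\mu=O_p(|\mu|n^{-1/2}).$$

Next, $|\mu|^2\ge\mu_k(w^*)^2/\hat Q(w^*)$. Lemmas 3 and 4 therefore give, unconditionally, $|\mu|^{-2}=O_p(1/I)=O_p(1)$. It follows that

$$\mu_k(\hat w)=\kappa|\mu|^2+\eta\cdot\mu=\kappa|\mu|^2\{1+o_p(1)\},$$

$$Q(\hat w)\le C|\hat w|^2\le C(|\mu|^2+|\eta|^2)=O_p(|\mu|^2).$$

The ratio in the lemma is thus $O_p(|\mu|^{-2})=O_p(1/I)$. □

### Theorem 1

*Proof of Theorem 1.* The estimator $\hat\phi_k$ is unchanged when $\hat w$ is multiplied by a positive number. We may therefore normalize $\mu_k(\hat w)=1$, so that $V=Q(\hat w)=O_p(1/I)$ by Lemma 5. Condition on $\mathcal D_1,\mathcal D_2,\mathcal D_3$ and all the covariates, and work on $\mathcal E$ and the event in Lemma 2.

*Smoothing error.* Put $G_\nu=\Pi_\nu F_4(\hat w)$. Let $\nu^*\ge1$ be a power of two of order $(nI)^{1/(2r_k+1)}$. Since $nI\le Cn^{1+a}\le Cn^{2r_k}$, we have $\nu^*\le J$ for large $n$. By (15),

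$$y^2:=\|G_{\nu^*}-\phi_k^\circ\|^2=O_p\{(\nu^*)^{-2r_k}+\nu^*/(nI)\}=O_p(\delta_n).$$

*Selection error.* Let $h_\nu$ be the unit vector in the direction of $G_\nu-G_{\nu^*}$, or zero if this difference vanishes. Put $\Delta=\max_\nu|\langle h_\nu,R_5(\hat w)\rangle|$. There are $O(\log n)$ candidates, so conditioning also on $\mathcal D_4$ and using (14) gives

$$\Delta^2=O_p\{\log n/(nI)\}=O_p(\delta_n).$$

The last step holds because $\delta_n\asymp\nu^*/(nI)$ and $\nu^*$ grows at least as a power of $n$.

Write $x=\|\hat g-\phi_k^\circ\|$. As $F_5(\hat w)=\phi_k^\circ+R_5(\hat w)$, the definition of $\hat\nu$ gives

$$x^2\le y^2+2\langle\hat g-G_{\nu^*},R_5(\hat w)\rangle\le y^2+2(x+y)\Delta.$$

Hence $x\le y+2\Delta$, and

$$\|\hat g-\phi_k^\circ\|^2=O_p(\delta_n).\tag{20}$$

*Scale.* By (14), Lemma 2 and $V=O_p(1)$,

$$\langle\tilde\phi,F_4(\hat w)\rangle=\kappa+O_p(n^{-1/2}),\qquad\langle\tilde\phi,F_4(w_0)\rangle=\kappa\mu_k(w_0)+O_p(n^{-1/2})=\kappa+O_p(n^{-1/2}).$$

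Thus $\hat c=1+O_p(n^{-1/2})$. With probability tending to one, $\hat g$ is then an affine function of $\hat\phi_k$. Since $\phi_k=\phi_k^\circ-E\phi_k^\circ(Z_k)$, the second bound of the theorem follows from (20).

*Centring.* Let $\bar g$ be the empirical mean in (6). Apply (13) to $\hat g-(\phi_k^*)^\circ\in S_J$, viewed as a function of $z_k$. This gives

$$|\bar g-E\phi_k^\circ(Z_k)|\le C\|\hat g-\phi_k^\circ\|+CJ^{-r_k}+\Big|\frac1m\sum_{i\in\mathcal D_4}\phi_k(Z_{ik})\Big|=O_p(\delta_n^{1/2}+n^{-1/2}).$$

Finally,

$$\hat\phi_k-\phi_k=(\hat c-1)(\hat g-\bar g)+(\hat g-\phi_k^\circ)-\{\bar g-E\phi_k^\circ(Z_k)\},$$

and the first bound follows. □

### Theorem 2

Put $\psi(z)=z-1/2$, and write KL for Kullback–Leibler divergence. Unless stated otherwise, the models below have uniform $p$, $\beta_0=0$, and $\phi_l=\psi$ for $l\ne k$. Call a function $\phi$ admissible if $\phi\in H(r_k)$, $\int\phi=0$ and $\|\phi\|\ge1/4$. The function $\psi$ is admissible.

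**LEMMA 6.** *Let $\Lambda\ge c$. Suppose that to each admissible $\phi$ there corresponds a law $P_\phi$ of the data, with $\mathrm{KL}(P_\phi,P_\psi)\le Cn\Lambda\|\phi-\psi\|^2$. Then for every estimator $\check\phi$ there is an admissible $\phi$ such that*

$$P_\phi\{\|\check\phi-\phi\|^2\ge c(n\Lambda)^{-2r_k/(2r_k+1)}\}\ge1/2.$$

*Proof.* Let $B$ be an infinitely differentiable function supported in $(0,1)$, with $\int B=0$ and $\|B\|=1$. Put $\nu=\lceil(n\Lambda)^{1/(2r_k+1)}\rceil$ and

$$\phi^\omega(z)=\psi(z)+\gamma\nu^{-r_k}\sum_{u=1}^\nu\omega_uB(\nu z-u+1),\qquad\omega\in\{0,1\}^\nu.$$

These functions are admissible if $\gamma$ is a small constant, and $\mathrm{KL}(P_{\phi^\omega},P_\psi)\le C\gamma^2\nu$.

The Varshamov–Gilbert lemma gives vectors $\omega^0=0,\omega^1,\dots,\omega^D$, with $D\ge2^{\nu/8}$, at mutual Hamming distance at least $\nu/8$. The corresponding functions have mutual squared distance at least $\gamma^2\nu^{-2r_k}/8$. For small $\gamma$, all the divergences are at most $(\log D)/16$.

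By Theorem 2.5 of Tsybakov (2009), under one of these laws the error of $\check\phi$ is at least half the minimal separation with probability at least

$$\frac{D^{1/2}}{1+D^{1/2}}\Big\{\frac78-(8\log D)^{-1/2}\Big\}.$$

This exceeds $1/2$ for large $n$. □

*Proof of Theorem 2.* It suffices to obtain each of the two terms separately.

*The nonparametric term.* Put $g=(\Gamma+N^{-1})^{-1}\beta_k$, so that $\beta_k=\Gamma g+g/N$ almost everywhere. For one subject, let $\mathbf b$ and $\mathbf g$ be the vectors of values of $\beta_k$ and $g$ at its measurement times. Let $\Gamma_T$ be the covariance matrix of $U$ at these times, and let $\Sigma=\Gamma_T+\mathrm{Id}$.

Since $(\Gamma g)(t)=\operatorname{cov}\{U(t),\langle g,U\rangle\}$, every $\mathbf x\in\mathbb R^N$ satisfies

$$|\mathbf x^\top\mathbf b|\le(\mathbf x^\top\Gamma_T\mathbf x)^{1/2}\langle g,\Gamma g\rangle^{1/2}+|\mathbf x||\mathbf g|/N\le(\mathbf x^\top\Sigma\mathbf x)^{1/2}\{\langle g,\Gamma g\rangle+|\mathbf g|^2/N^2\}^{1/2}.$$

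Maximizing over $\mathbf x$ and then averaging over the times gives

$$E(\mathbf b^\top\Sigma^{-1}\mathbf b)\le\langle g,\Gamma g\rangle+L\|g\|^2/N\le LI_k(1/N).$$

Given the covariates and times, the responses are Gaussian with covariance $\Sigma$. The model $P_\phi$ with $\phi_k=\phi$ therefore satisfies

$$\mathrm{KL}(P_\phi,P_\psi)=\tfrac12n\|\phi-\psi\|^2E(\mathbf b^\top\Sigma^{-1}\mathbf b)\le\tfrac12LnI_k(1/N)\|\phi-\psi\|^2.$$

Apply Lemma 6 with $\Lambda=I_k(1/N)$.

*The parametric term.* Compare $P_\psi$ with the model in which

$$p(\mathbf z)=1+n^{-1/2}\psi(z_k),\qquad\phi_k=\psi-n^{-1/2}/12,\qquad\beta_0=n^{-1/2}\beta_k/12.$$

This model belongs to $\mathcal P_0$ and has the same conditional law given the covariates. The divergence between the two laws is thus at most $n\int(p-1)^2=1/12$. By Pinsker's inequality, their total variation distance is less than $1/2$.

The two targets are at distance $n^{-1/2}/12$. Under one of the two laws, any estimator therefore errs by at least $n^{-1/2}/24$ with probability at least $1/4$. □

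### Theorem 3

*Proof of Theorem 3.* For $K=\lfloor c_1n\rfloor$ we have $N\lambda\le C\max(1,N/n^a)$. By (8), $I_k(\lambda)\ge cI^*$ on $\mathcal P(I)$. The upper bound follows from Theorem 1.

For the lower bound, take $f=1$, $\beta_1=\dots=\beta_d=1$ and standard normal errors.

First let $U$ be a Gaussian random intercept with variance $1/I-1/N$. Assumptions 4 and 5 hold, and $I_k(1/N)=I$. Theorem 2 gives the term $n^{-1}$ for every $N$, and the whole bound when $N\le n^a$. It remains to obtain the second term of $v_n$ when $N>n^a$.

*A family of covariances.* Put $D=2n+2$, $b_u(t)=2^{1/2}\cos(\pi ut)$, and

$$\epsilon^2=(\pi D)^{-a},\qquad\alpha^2=\min\Big\{\frac14,\ \frac{N}{8I(4\pi n)^a}\Big\}.$$

Then $\alpha^{-2}\asymp I^*$. For $\theta\in\mathbb R^D$ and a standard normal vector $\eta\in\mathbb R^D$, define

$$U_\theta(t)=\alpha\,\theta^\top\eta+\epsilon\sum_{u=1}^D\eta_ub_u(t).$$

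We check that, for $|\theta|\le2$ and admissible $\phi_k$, the resulting model belongs to $\mathcal P(I)$.

The process is Gaussian. Since $a\ge1$, we have $\operatorname{var}U_\theta(t)\le8\alpha^2+4D\epsilon^2\le4$. This gives Assumption 4.

Next, let $h$ be a unit vector in the span of $b_1,\dots,b_D$. Then $\|h^{(q)}\|\le(\pi D)^q$. The Poincaré inequality on each interval, together with $q\ge a/2$, gives for every $K\ge1$

$$\|h-\Pi_Kh\|\le\min\{1,(\pi D/K)^q\}\le(\pi D/K)^{a/2}.$$

If $g\perp S_K$, then $\int g=0$, and so

$$\operatorname{var}\langle g,U_\theta\rangle=\epsilon^2\sup_h\langle g,h-\Pi_Kh\rangle^2\le K^{-a}\|g\|^2.$$

This gives Assumption 5.

Finally, $g=1-(\alpha/\epsilon)\sum_u\theta_ub_u$ satisfies $\langle g,\beta_k\rangle=1$ and $\langle g,U_\theta\rangle=0$. Also

$$\|g\|^2\le1+4\alpha^2(4\pi n)^a\le1+N/(2I)\le N/I.$$

By (7), $I_k(1/N)\ge I$.

*Mixing over the covariance.* Draw one $\theta\sim N(0,\mathrm{Id}/D)$, common to all subjects. Let $P_\phi$ be the resulting marginal law of the data when $\phi_k=\phi$. Let $\mathbf H$ be the $n\times D$ matrix whose rows are the subjects' vectors $\eta_i^\top$, and put

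$$x_i=\phi(Z_{ik})+\alpha\,\theta^\top\eta_i.$$

The data can be generated from the covariates, $\mathbf H$ and $(x_i)$ by a rule that involves neither $\phi$ nor $\theta$. It is therefore enough to bound the divergence for these variables.

Given the covariates and $\mathbf H$, the vector $(x_i)$ is normal with mean $(\phi(Z_{ik}))$ and covariance $\alpha^2\mathbf H\mathbf H^\top/D$. The mean of the inverse Wishart matrix $(\mathbf H\mathbf H^\top)^{-1}$ is $\mathrm{Id}/(D-n-1)$. Hence

$$\mathrm{KL}(P_\phi,P_\psi)\le\frac{D}{2\alpha^2(D-n-1)}\,n\|\phi-\psi\|^2=n\alpha^{-2}\|\phi-\psi\|^2.$$

Apply Lemma 6 with $\Lambda=\alpha^{-2}$. For any estimator, there is an admissible $\phi$ for which the squared error is at least $c(nI^*)^{-2r_k/(2r_k+1)}$ with $P_\phi$-probability at least $1/2$.

By Chebyshev's inequality, $\mathrm{pr}(|\theta|>2)\le1/4$. Hence the same error occurs with probability at least $1/4$ for some fixed $\theta$ with $|\theta|\le2$. That model belongs to $\mathcal P(I)$. □
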